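# Features Only Buy Parities: A Polylogarithmic Threshold for Linearizing Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods, linear probes and embedding models rely on features that make a concept linear. We ask how many features this takes when the concept is a logical rule applied to $k$ halfspaces on an integer grid of side $N$ in fixed dimension. Polynomially many in $\log N$ are known to suffice. We prove that $(\log N)^{\Omega(1)}$ are necessary for every rule other than a parity, even if the features are arbitrary. This determines the dimension complexity of intersections of two halfspaces up to a polynomial, in every fixed dimension from 24 on. The bound follows from a structure theorem for many linear units at once: below the threshold, there is a test set on which every unit acts as a parity of the $k$ halfspaces. As a result, we obtain the exact sizes of threshold networks and decision trees over arbitrary features, and we show that small multi-vector retrieval models cannot express a conjunction.

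## 1 Introduction

Many learning systems first map an input to a feature vector and then apply linear units to it. The least number of features that makes a concept class linearly separable is its *dimension complexity*, or sign rank. It limits every such system, however the features are found.

Some logical operations are cheap in this model. Negation flips a weight vector, and exclusive-or multiplies two scores. Conjunction is harder. Bun, Mande and Thaler (2019) asked whether small sign rank implies any nontrivial bound for an intersection. Bun and Juvekar (2026) recently showed that the corresponding polylogarithmic communication class is not closed under intersection.

Inputs of fixed dimension are a separate matter. On a grid of side $N$, polynomial features linearize a conjunction in dimension $(\log N)^{O(1)}$. We know of no published lower bound that grows with $N$, and Hatami et al. (2022) showed that the three standard methods cannot give one. Their question, whether constant sign rank survives Boolean combinations, is the qualitative part of the one we study: **how many features does a logical rule need, and what can linear units compute with fewer?**

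Our plan comes from Chang, Mucsányi and Oh (2026), who study whether gradient updates respect logic. They use a renaming symmetry to constrain linear features, show that conjunction on such features must be bilinear, and observe that a bilinear map handles signs in a way that conjunction cannot. Their symmetry and bilinearity follow from axioms on the features. A lower bound for arbitrary features has no such axioms available, so we have to *find* the symmetry.

We show that any family of low-rank scores becomes approximately invariant on a suitably chosen set of inputs (Theorem 1). Invariance forces each score to be close to a polynomial (Lemma 1). At a suitable scale a polynomial has the sign of one monomial, and that sign is a parity (Theorem 2).

The outcome is a threshold at polylogarithmic dimension. Above it, one linear unit computes any rule. Below it, arbitrary features provide exactly the power of parities, whatever is done with the signs of the units (Theorem 3).

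## 2 Problem Formulation

We first define the targets, then recall the upper bounds, and finally state the model to which our lower bound applies. Logarithms are to base 2, and $\operatorname{sgn}0=-1$.

### 2.1 Preliminary: Rules over Halfspaces

Let $G_N=(\{-N,\dots,N\}^{12})^k$ with $N\ge2$. A point $x\in G_N$ and a target $y\in G_N$ determine $k$ bits
$$\operatorname{hs}(x,y)=\big(\operatorname{sgn}\langle x_l,y_l\rangle\big)_{l=1}^k .$$
A *rule* is a function $g:\{\pm1\}^k\to\{\pm1\}$. It defines the class of concepts $x\mapsto g(\operatorname{hs}(x,y))$, indexed by $y$. A *parity* is a rule $\sigma\mapsto\pm\prod_{l\in A}\sigma_l$, where $A$ may be empty.

### 2.2 Motivation: Polynomial Features Linearize Every Rule

Both bounds below are standard. The second is due to Beigel, Reingold and Spielman (1995) and to Klivans, O'Donnell and Servedio (2004).

**Proposition 1.** *One map with $13^k$ features makes all parities linearly separable. One map with $O(k\log N)^{12k}$ features does so for all rules.*

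*Proof.* Put $t_l=2\langle x_l,y_l\rangle-1$. Each product $\prod_{l\in A}t_l$ is linear in $\bigotimes_l(1,x_l)$, which proves the first claim.

For the second, let $p(t)=\prod_{i=0}^{n}(t+2^i)^2$ with $n=\lceil\log(24N^2+1)\rceil$. For $1\le t\le2^n$ we have $p(t)\ge9p(-t)\ge0$, because some $2^i$ lies in $[t,2t]$. In the sum $\sum_\sigma g(\sigma)\prod_lp(\sigma_lt_l)^k$, the term $\sigma=\operatorname{hs}(x,y)$ is therefore at least $9^k$ times larger in magnitude than any other. So the sum has the correct sign. It has degree $O(k\log N)$ in each of the $12k$ variables. ∎

### 2.3 Networks over Arbitrary Features

**Definition 1 (Network).** Let $\mathcal H$ be a set of *readouts* $h:\{\pm1\}^m\to\{\pm1\}$. An $\mathcal H$-network for $g$ with $r$ features consists of a map $\varphi:G_N\to\mathbb R^r$ and, for each target $y$, weights $w_1(y),\dots,w_m(y)\in\mathbb R^r$ and a readout $h_y\in\mathcal H$, such that for all $x$ and $y$,
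$$h_y\big(\operatorname{sgn}\langle w_1(y),\varphi(x)\rangle,\dots,\operatorname{sgn}\langle w_m(y),\varphi(x)\rangle\big)=g(\operatorname{hs}(x,y)).$$

The features need not be continuous or efficiently computable, and no margin is required. With one unit, the least $r$ is the dimension complexity. In general, unit $\kappa$ defines a score matrix $M_\kappa(x,y)=\langle w_\kappa(y),\varphi(x)\rangle$ of rank at most $r$. We use nothing else about it.

## 3 Low Rank Induces Polynomial Scores

In Sec. 3.1 we pass from arbitrary scores to invariant ones. In Sec. 3.2 we show that invariant scores of low rank are nearly polynomial.

### 3.1 Every Family of Scores Has an Invariant Part

Let $T=[-H,H]^k\cap\mathbb Z^k$. A *label* is a pair $(s,\zeta)\in\mathbb Z^k\times\mathbb Z^k$. The *level* of two labels is
$$\ell\big((s,\zeta),(s',\zeta')\big)=s\odot s'+\zeta+\zeta',$$
where $\odot$ is the coordinatewise product. In each coordinate, the integer Heisenberg group renames points and lines while preserving $\ell$. A matrix is invariant under these renamings exactly when its entries depend only on the level.

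**Definition 2.** A function $F:T\to\mathbb R$ is *$(r,\varepsilon)$-low-rank* if the following holds. For any labels $a_i,b_j\in T\times T$ whose levels $t_{ij}=\ell(a_i,b_j)$ all lie in $T$, the matrix $(F(t_{ij}))$ is entrywise within $\varepsilon\max_{i,j}|F(t_{ij})|$ of a matrix of rank at most $r$.

**Theorem 1 (Invariant Profiles; proof in App. B).** *There is an absolute constant $C_1$ with the following property. Let $H\ge1$ be an integer, let $0<\varepsilon\le1/2$, and suppose $\log N\ge(2kmr\log(2H/\varepsilon))^{C_1}$. Let $M_1,\dots,M_m$ be matrices on $G_N\times G_N$ with rank at most $r$ and no zero entries.*

*Then there are a target $y$, points $(x^t)_{t\in T}$, and $(r,\varepsilon)$-low-rank functions $F_\kappa:T\to\mathbb R\setminus\{0\}$ such that*

1. *$\operatorname{sgn}\langle x^t_l,y_l\rangle=\operatorname{sgn}t_l$ whenever $t_l\ne0$;*
2. *$\operatorname{sgn}M_\kappa(x^t,y)=\operatorname{sgn}F_\kappa(t)$ for all $\kappa$ and $t$.*

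The entries of $M_\kappa$ may differ by arbitrarily large factors, so we cannot obtain invariance by averaging them. Instead we compare *ratios* of entries with thresholds. These comparisons have small VC dimension, so the points fall into a bounded number of classes. We then show that a single class contains points realizing all the labels.

### 3.2 Invariance Forces Polynomial Structure

Write $Q=r!$ and $T_0=T\cap[-H/2,H/2]^k$.

**Lemma 1 (Invariance Yields Polynomials; proof in App. C).** *Let $F$ be $(r,\varepsilon)$-low-rank with $\varepsilon\le1/(2r+2)$. Let $\Gamma$ be a coset of $q\mathbb Z^k$ in $\mathbb Z^k$, where $4r^2qQ\le H$. Then there are a coset $\Gamma'\subseteq\Gamma$ of $qQ\mathbb Z^k$ and a polynomial $P$, of degree less than $r$ in each variable, such that*
$$\max_{\Gamma'\cap T_0}|F-P|\le H^{7kr^2}\,\varepsilon\,\max_{\Gamma'\cap T_0}|F|.$$

Passing to a coset is necessary, because periodic functions of the level also have low rank.

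## 4 The Collapse of Linear Units to Parities

It remains to find inputs on which all $m$ polynomials behave like monomials.

**Theorem 2 (Parity Collapse).** *There is an absolute constant $C$ with the following property. Suppose $\log N\ge(2kmr)^C$, and let $M_1,\dots,M_m$ be matrices on $G_N\times G_N$ of rank at most $r$. Then there are a target $y$ and points $x^\sigma$, for $\sigma\in\{\pm1\}^k$, such that $\operatorname{hs}(x^\sigma,y)=\sigma$ and every map $\sigma\mapsto\operatorname{sgn}M_\kappa(x^\sigma,y)$ is a parity.*

*Proof.* Subtracting a small positive constant from all entries preserves their signs, removes zeros, and raises the rank by at most one. So we may assume that there are no zero entries. Set
$$W=\lceil\log(2r^k)\rceil,\qquad S=2mkr^2(2W+1),\qquad H=4r^22^SQ^m,\qquad\varepsilon=H^{-11kr^2}.$$
Then $\log(2H/\varepsilon)$ is polynomial in $kmr$, so Theorem 1 applies when $C$ is large enough.

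*A common coset.* Starting from $\Gamma_0=\mathbb Z^k$, apply Lemma 1 to $F_1,\dots,F_m$ in turn. This gives nested cosets $\Gamma_\kappa$ of $Q^\kappa\mathbb Z^k$ and polynomials $P_\kappa$. With $A_\kappa=\max_{\Gamma_\kappa\cap T_0}|F_\kappa|>0$, they satisfy
$$|F_\kappa-P_\kappa|\le H^{-4kr^2}A_\kappa\quad\text{on }\Gamma_\kappa\cap T_0.\tag{1}$$
Write $\Gamma_m=t^\circ+Q^m\mathbb Z^k$ with $t^\circ\in[0,Q^m)^k$, and put $\tilde P_\kappa(n)=P_\kappa(t^\circ+Q^mn)$. By (1), $|\tilde P_\kappa|\ge A_\kappa/2$ at some real point of $[-H,H]^k$. Hence some coefficient of $\tilde P_\kappa$ has magnitude at least $A_\kappa/(2r^kH^{kr})$.

*Isolating a monomial.* Draw $e$ uniformly from $\{1,\dots,S\}^k$, and evaluate the terms of $\tilde P_\kappa$ at $(2^{e_1},\dots,2^{e_k})$. Fix $\kappa$, $l$, and all coordinates of $e$ except $e_l$. Among the terms of degree $d$ in variable $l$, the largest has log-magnitude $c_d+de_l$ for some $c_d$. Two such functions with different $d$ are within $W$ of each other for at most $2W+1$ values of $e_l$.

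So a near-tie occurs for some $\kappa$ and $l$ with probability at most $mkr^2(2W+1)/S=1/2$. Fix an $e$ with no near-tie. In every $\tilde P_\kappa$, the largest term now exceeds each other term by a factor $2r^k$. It is therefore at least twice the sum of the magnitudes of the others.

*Reading off the signs.* Let $n^\sigma=(\sigma_l2^{e_l})_l$ and $t^\sigma=t^\circ+Q^mn^\sigma$. Then $t^\sigma\in\Gamma_m\cap T_0$, and $t^\sigma_l$ is nonzero with sign $\sigma_l$. The magnitudes of the terms do not depend on $\sigma$. Hence $\tilde P_\kappa(n^\sigma)$ has the sign of one fixed term, which is a parity of $\sigma$.

Since $|n_l^\sigma|\ge1$, that term is at least as large as the largest coefficient. Thus
$$|\tilde P_\kappa(n^\sigma)|\ge\frac{A_\kappa}{4r^kH^{kr}}\ge H^{-3kr}A_\kappa .$$
This exceeds the error in (1), so $F_\kappa(t^\sigma)$ has the same sign. Take $x^\sigma=x^{t^\sigma}$. ∎

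For conjunction, the conflict is visible on four inputs. Flipping both signs takes $(+,+)$ to $(-,-)$ and changes the answer. It takes $(+,-)$ to $(-,+)$ and preserves the answer. A monomial cannot do both.

**Theorem 3 (Dichotomy).** *Let $g$ be a rule and $\mathcal H$ a set of readouts on $m$ units. If $g=h(\chi_1,\dots,\chi_m)$ for some $h\in\mathcal H$ and parities $\chi_\kappa$, then $g$ has an $\mathcal H$-network with $13^k$ features for every $N$. Otherwise every $\mathcal H$-network for $g$ has more than $(\log N)^{1/C}/(2km)$ features.*

*Proof.* The first claim follows from Proposition 1. If a network has at most the stated number of features, Theorem 2 applies to its scores. Evaluating the network at the points $x^\sigma$ gives $g=h_y(\chi_1,\dots,\chi_m)$. ∎

**Corollary 1 (One unit).** *For every fixed rule that is not a parity, the dimension complexity is $(\log N)^{\Theta(1)}$. The same holds for intersections of two halfspaces with points and weights in $\{-N,\dots,N\}^d$, for every fixed $d\ge24$.*

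*Proof.* Take $m=1$ in Theorem 3. The second class contains the case $k=2$. The construction of Proposition 1 gives both upper bounds. ∎

**Corollary 2 (Exact sizes).** *Fix $g$, and allow $r$ arbitrary features, where $13^k\le r\le(\log N)^{o(1)}$. For all large $N$:*

1. *The least number of units under an arbitrary readout is the Fourier dimension of $g$, that is, the dimension over $\mathbb F_2$ of the span of its Fourier support.*
2. *The least depth of a decision tree that queries linear units is the least depth of a decision tree for $g$ that queries parities.*
3. *The least width of a threshold network with one hidden layer is the least number of nonconstant monomials in a polynomial whose sign is $g$.*

*Proof.* A rule is a function of given parities exactly when its Fourier support lies in their span. In each model the optimum over parities uses at most $2^k$ units. Apply Theorem 3 to the corresponding sets of readouts. ∎

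For a conjunction of $k$ halfspaces, the first two quantities equal $k$. So these features do not save even one unit. For inner product modulo 2 on $k$ bits, with $k$ even, the third quantity is at least $2^{k/2}-1$ (Bruck, 1990). A deeper threshold network computes that rule from the raw input with $O(k)$ units.

**Corollary 3 (Multi-vector retrieval).** *Let $k=2$, and call a document $x$ relevant to a query $y$ if $\operatorname{hs}(x,y)=(1,1)$. Suppose the score*
$$\sum_{i=1}^{a}\max_{j\le b}\langle \psi_i(y),\varphi_j(x)\rangle,\qquad \psi_i(y),\varphi_j(x)\in\mathbb R^D,$$
*ranks all relevant documents above all irrelevant ones, for every query. Then $Db^{a+1}\ge(\log N)^{\Omega(1)}$.*

*Proof.* For each query, some threshold separates the two kinds of documents. The score exceeds it exactly when one of $b^a$ linear units on $Db+1$ features is positive. Conjunction is not a disjunction of parities, since a parity that is positive at $(1,1)$ is also positive elsewhere. Apply Theorem 3. ∎

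## 5 Related Work

**Dimension complexity of intersections.** Minsky and Papert (1969) combined group invariance with a sign argument to show that perceptrons of bounded order are not closed under conjunction. Sherstov (2013) obtained strong degree bounds for two halfspaces. These results concern polynomial features. For arbitrary features, Bun, Mande and Thaler (2019) proved a quasipolynomial bound in growing dimension, and Bun and Juvekar (2026) proved that $\mathrm{UPP}^{cc}$ is not closed under intersection. Grids of fixed dimension cannot witness that separation, by Proposition 1. Through the equivalence of Paturi and Simon (1986), Corollary 1 determines their unbounded-error communication cost as $\Theta(\log\log N)$.

**Barriers in fixed dimension.** Rules over halfspaces of fixed dimension have large monochromatic rectangles (Alon et al., 2005). Hatami et al. (2022) showed that VC dimension, Forster's method and rectangle density then give only constant bounds. Göös et al. (2025) proved surprising constant upper bounds for other problems, and they list closure under Boolean combinations as open.

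**Retrieval.** Weller et al. (2025) connected embedding-based retrieval with sign rank. Jayaram (2026) and Agarwal et al. (2026) separated multi-vector from single-vector models. Corollary 3 is a limit on the multi-vector models themselves.

**Origins of the tools.** Besides the plan of Chang, Mucsányi and Oh (2026), we use several known ideas. Clustering rows by Haussler's bound underlies regularity lemmas for bounded VC dimension (Lovász and Szegedy, 2010). The differencing in App. C is the classical argument of Darmois and Skitovich. The choice of scale is the isolation argument of Klivans and Spielman (2001). That polynomials act as parities at separated scales is familiar from the theory of fans in real algebraic geometry (Andradas, Bröcker and Ruiz, 1996). Our main contribution is Theorem 1, which makes these algebraic tools apply to arbitrary features at polynomial cost in $\log N$.

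## 6 Discussion

**Implications for Feature Learning.** In the regime of Theorem 3, a feature map chosen with full knowledge of the concept class does no better than the fixed tensor product $\bigotimes_l(1,x_l)$. Every size lower bound for circuits over parities therefore becomes a lower bound for threshold networks over learned features.

**Implications for Linear Accounts of Logic.** Chang, Mucsányi and Oh obtain their collapse from exact identities between feature vectors. We require only correct signs. The obstruction then becomes quantitative: conjunction can be linearized, but the dimension must grow polynomially with the number of bits of input precision.

**Scope and Open Questions.** The bounds are tight only up to a polynomial. Our exponent $1/C$ is a small absolute constant, while the upper exponent is $12k$. We have not determined the true exponent, and we have not tried to minimize the dimension 12 per halfspace. The results concern exact representation. They do not rule out constant dimension when a fixed error is allowed under a fixed distribution.

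## 7 Conclusion

We determined, up to a polynomial, how many features a logical rule over halfspaces of fixed dimension needs. Below that number, any family of linear scores contains an invariant part, the invariant part is nearly polynomial, and its signs at a suitable scale are parities. This reduces questions about networks over arbitrary features to finite questions about circuits over parities.

## Impact Statement

This work is theoretical. It describes worst-case limits of embedding models on compositional queries, and we foresee no direct harmful use.

## Appendix A. Standard Facts

**Fact 1 (Haussler, 1995).** Let $w$ map a probability space into $\mathbb R^V$. The sets $\{\omega:\langle v,w(\omega)\rangle>0\}$, for $v\in\mathbb R^V$, have VC dimension at most $V$. For $0<\alpha<1$, they can be split into at most $(C_0/\alpha)^V$ classes such that any two sets in a class differ on measure at most $\alpha$. Here $C_0$ is absolute.

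**Fact 2 (Assignment duality).** A square matrix with no zero entries can be brought, by permuting columns and rescaling rows and columns, to a form with $A_{ii}=1$ and $|A_{ij}|\le1$. This is linear programming duality for the maximum-weight matching with weights $\log|A_{ij}|$.

**Fact 3 (Inner products on spheres).** The inner product of two independent uniform points of $S^{n-1}$ has density proportional to $(1-\tau^2)^{(n-3)/2}$. The three inner products of three independent uniform points of $S^3$ are uniform on the set $\mathcal E\subset\mathbb R^3$ of triples arising from unit vectors. Indeed, the $3\times3$ Wishart density with four degrees of freedom depends only on the trace.

## Appendix B. Proof of Theorem 1

The proof has four steps.

1. We construct small spheres, called sheets, on which all inner products are constant, and show that nearby sheets have nearly equal averages (Lemma 2).
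2. We choose one point from each sheet so that ratios of scores are preserved (Lemma 3).
3. We show that a typical score can be estimated from a random reference row and column (Lemma 4).
4. We combine these statements to define the profiles $F_\kappa$.

Call a positive number *tame* if its logarithm is bounded in absolute value by a fixed power of $2kmr\log(2H/\varepsilon)$. For example, $|T|$ is tame.

Extend each $M_\kappa$ to $(S^{11})^k\times(S^{11})^k$ by rounding $Nx_l$ and $Ny_l$ to nearest integer vectors. The extension has rank at most $r$ and takes finitely many values, all nonzero. Rounding changes $N^2\langle x_l,y_l\rangle$ by at most $2\sqrt3N+3\le7N$.

We will work on the spheres and produce inner products $\delta^2t_l$ for a tame $\delta$. For $C_1$ large enough we have $\delta^2>7/N$, so rounding preserves their signs when $t_l\neq0$. We call points $x$ *rows* and targets $y$ *columns*.

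### B.1 Sheets

Write $\mathbb R^{12}=\mathbb R^4\times\mathbb R^4\times\mathbb R^4$. A *frame* $O=(O_1,\dots,O_k)$ consists of independent Haar-random orthogonal matrices. For offsets $p,q\in(\mathbb R^4)^k$, the *row sheet* $\mu_p$ and the *column sheet* $\nu_q$ are the laws, given $O$, of
$$x_l=O_l\big(p_l,\sqrt{1-|p_l|^2}\,u_l,\,0\big),\qquad y_l=O_l\big(q_l,\,0,\sqrt{1-|q_l|^2}\,u'_l\big).$$
Here the $u_l$ and $u'_l$ are independent and uniform on $S^3$. Thus $\langle x_l,y_l\rangle=\langle p_l,q_l\rangle$ always. Unless stated otherwise, samples from sheets are independent given $O$.

We use the following offsets, for labels with entries in $[-2H,2H]$ and for $t\in T$.

| Sheet | Offset in coordinate $l$ |
|---|---|
| ordinary row $(s,\zeta)$ | $\delta(1,s_l,\zeta_l,0)$ |
| ordinary column $(s',\zeta')$ | $\delta(\zeta'_l,s'_l,1,0)$ |
| reference row $t$ | $\delta(0,0,t_l,1)$ |
| reference column $t$ | $\delta(t_l,0,0,t_l)$ |

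The *level* of a row sheet against a column sheet is $\delta^{-2}(\langle p_l,q_l\rangle)_l$. Two ordinary sheets have the level $\ell$ of their labels. A reference sheet $t$ has level $t$ against every ordinary sheet of the other kind, and against the other reference sheet $t$.

All offsets have norm at most $\rho=3H\delta$. We assume $\rho\le1/2$ and put $\vartheta=4\sqrt k\,\rho$. Let $\Omega$ be the list of columns $1,4,9,10,11,12$ of all the matrices $O_l$. It determines every reference column sheet.

**Lemma 2 (Smoothing).** *Let $h$ and $f$ be measurable functions with values in $[0,1]$.*

*(a) Draw $x,x'$ from row sheets and $y'$ from a column sheet. Let $\nu,\tilde\nu$ be column sheets that have the same level against the sheet of $x$, and the same level against the sheet of $x'$. Then*
$$\mathbb E\Big|\int h(x,x',y,y')\,d(\nu-\tilde\nu)(y)\Big|\le\vartheta.$$

*(b) For ordinary row sheets $\mu,\tilde\mu$, we have $\mathbb E\big|\int f(x,\Omega)\,d(\mu-\tilde\mu)(x)\big|\le\vartheta$.*

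*Both statements hold with rows and columns exchanged, where $\Omega$ then lists columns $3,\dots,8$ of each $O_l$.*

*Proof.* (a) Expand the second moment as a signed sum of four expectations of $h(x,x',y,y')h(x,x',\tilde y,y')$. In these, each of $y,\tilde y$ comes from $\nu$ or $\tilde\nu$.

Each of the four laws of $(x,x',y,\tilde y,y')$ is invariant under $O(12)^k$. It is therefore obtained from the law of the Gram matrices by choosing a uniform point of the corresponding orbit. So it suffices to compare the Gram matrices.

The row–column entries are the same constants in all four cases. The row–row entry has the same law and is independent of the column entries. In each coordinate $l$, the three column–column entries have the form
$$\langle q_l,\tilde q_l\rangle+\sqrt{(1-|q_l|^2)(1-|\tilde q_l|^2)}\,\langle u'_l,\tilde u'_l\rangle .$$
By Fact 3 they are uniform on an affine image of $\mathcal E$. This image lies inside $\mathcal E$ and has relative volume at least $(1-\rho^2)^3$. Hence all four laws are within total variation $3k\rho^2$ of a common law. The second moment is at most $12k\rho^2\le\vartheta^2$.

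(b) Apply the same argument to $(\Omega,x,\tilde x)$. All ordinary rows have the same inner products with the vectors in $\Omega$. The only random Gram entries are the $\langle x_l,\tilde x_l\rangle$, and the bound above applies to them as a marginal. The exchanged statements have the same proofs. ∎

### B.2 Transporting Ratios

Two numbers *compare alike* with $\theta$ if both are smaller than $\theta$, both equal it, or both are larger.

**Lemma 3 (Transport).** *Let $\eta\in(0,1)$ be tame, and let $\delta$ be at most a suitable tame number. Given $O$, one can draw a dependent family $(x_a)$, with $x_a$ distributed according to the ordinary row sheet $a$, that has the following property.*

*Draw $y,y'$ from column sheets, and let $\theta$ be a real random variable such that $(y,y',\theta)$ is independent of the family given $O$. Suppose the sheets $a,a'$ both have level $t\in T$ against the sheet of $y$, and both have level $t'\in T$ against the sheet of $y'$. Fix $\kappa$ and put $R(x)=|M_\kappa(x,y)/M_\kappa(x,y')|$. Then, with probability at least $1-\eta$:*

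- *$M_\kappa(x_a,y)$ and $M_\kappa(x_{a'},y)$ have the same sign;*
- *$R(x_a)$ and $R(x_{a'})$ compare alike with $\theta$.*

*The same holds with rows and columns exchanged.*

*Proof.* **Types.** Given $(y,y',t,t')$, let $\lambda$ be the uniform measure on the rows with $\langle x_l,y_l\rangle=\delta^2t_l$ and $\langle x_l,y'_l\rangle=\delta^2t'_l$ for all $l$. Let $z_1\le\dots\le z_J$ be the quantiles of $R$ under $\lambda$ at $1/J,2/J,\dots,1$.

Call the components of $\mathbb R\setminus\{z_1,\dots,z_J\}$ *gaps*. Each gap has $\lambda$-probability at most $1/J$. The *type* of a row $x$ records the sign of $M_\kappa(x,y)$ and how $R(x)$ compares with every $z_i$. Types depend on $(y,y',t,t',\kappa)$ but not otherwise on the frame.

**Gaps are light on sheets.** Draw $x,\hat x$ from the sheet $a$, and condition on $(y,y')$. Write $x_l=v_l+\sqrt{1-|v_l|^2}\,w_l$. Here $v_l\in\operatorname{span}(y_l,y'_l)$ is fixed by the levels, and $w_l$ is a unit vector in the 10-dimensional complement. Define $\hat w_l$ in the same way.

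The pairs $(w_l,\hat w_l)$ are independent and rotation invariant, so their law is determined by that of $\tau_l=\langle w_l,\hat w_l\rangle$. The inner product $\langle x_l,\hat x_l\rangle=|p_l|^2+(1-|p_l|^2)\langle u_l,\hat u_l\rangle$ is independent of $(y,y')$. By Fact 3 its density is at most $\frac2\pi\cdot\frac43<1$. So $\tau_l$ also has density at most 1.

Under $\lambda\otimes\lambda$, the density of $\tau_l$ is at least $\xi^4/2$ on $[-1+\xi,1-\xi]$, for any $\xi\in(0,1)$. Hence
$$\Pr\big[R(x),R(\hat x)\text{ lie in the same gap}\big]\le2k\xi+(2/\xi^4)^k/J.$$
Choose $\xi=\eta^2/(64k)$ and $J=\lceil32(2/\xi^4)^k/\eta^2\rceil$, so that this is at most $\eta^2/16$. The left side is the expected sum of the squared sheet-probabilities of the gaps. By Cauchy–Schwarz, the largest sheet-probability of a gap has expectation at most $\eta/4$. Since $x_a$ will be independent of $(y,y',\theta)$ given $O$,
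$$\Pr\big[R(x_a)\text{ and }\theta\text{ lie in the same gap}\big]\le\eta/4.\tag{2}$$
If two rows have the same type and the event in (2) fails, both conclusions of the lemma hold. It remains to make the types agree.

**Classes.** Given $\Omega$, draw a random test as follows. Choose $\kappa,t,t'$ uniformly. Draw $y,y'$ from the reference column sheets $t,t'$. Then choose uniformly one of the $2J+1$ conditions $M_\kappa(x,y)>0$, $R(x)>z_i$ and $R(x)<z_i$.

Write $M_\kappa(x,y)=\langle\varphi_\kappa(x),\psi_\kappa(y)\rangle$ in $\mathbb R^r$. After squaring and clearing the denominator of $R$, each condition is a strict linear inequality in
$$\big(\varphi_\kappa(x),\ \varphi_\kappa(x)\otimes\varphi_\kappa(x)\big)_{\kappa\le m},$$
a vector of dimension at most $2mr^2$.

Apply Fact 1 with $\alpha=\eta/(4m|T|^2(2J+1))$. It splits the rows into $K\le(C_0/\alpha)^{2mr^2}$ classes, and $K$ is tame. The classes depend only on $\Omega$. They can be chosen measurably, because there are finitely many rounded rows.

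For each $(\kappa,t,t')$, two rows in one class have different types with probability at most $\eta/4$ over the *reference* columns $y,y'$.

**Coupling.** Let $\pi_a$ be the distribution of the class of a row drawn from sheet $a$, and let $0$ denote the label $(0,0)$. Draw a class $c_0\sim\pi_0$. For each other label $a$, draw $c_a\sim\pi_a$ from a maximal coupling with $c_0$. Then draw each $x_a$ independently from its sheet, conditioned on the class $c_a$. Each $x_a$ has the required distribution.

By Lemma 2(b), $\Pr[c_a\ne c_{a'}]\le K\vartheta$. Also, $\Pr[\pi_{a'}(c_{a'})<\sqrt\vartheta]\le K\sqrt\vartheta$. Outside these two events, the law of $(x_a,x_{a'})$ given $O$ is at most $\vartheta^{-1/2}$ times the product of the two sheets.

For rows $x,x'$, let $D(x,x')$ be the probability that their types differ when $y,y'$ come from the sheets in the statement. Let $D^*(x,x')$ be the same probability for the reference sheets $t,t'$. Replace the two column sheets one at a time. The levels match, so Lemma 2(a) gives $\mathbb E|D-D^*|\le2\vartheta$ for independent $x,x'$ from the sheets $a,a'$.

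Therefore the types of $x_a$ and $x_{a'}$ differ with probability at most
$$K\vartheta+K\sqrt\vartheta+\eta/4+2\sqrt\vartheta .$$
This is at most $3\eta/4$ once $\vartheta\le(\eta/8K)^2$. Adding (2) completes the proof. ∎

### B.3 Estimating a Score from References

For a matrix $M$ with no zero entries, define
$$\widehat M_{x^*,y^*}(x,y)=\left|\frac{M(x,y^*)\,M(x^*,y)}{M(x^*,y^*)}\right|.$$
This is a positive matrix of rank one. Put $\Lambda=2r^3$ and $n_0=4r^3$. The reference pair $(x^*,y^*)$ *fits* $(x,y)$ if $|M(x,y)|/\widehat M_{x^*,y^*}(x,y)\in[1/\Lambda,\Lambda]$.

**Lemma 4 (References).** *Let $M$ have rank at most $r$ and no zero entries on a product probability space. Let $\beta(x,y)$ be the probability that an independent random pair fits $(x,y)$. For $\gamma\in(0,1)$ and $c=\gamma^{n_0^2}/n_0^4$, we have $\Pr[\beta<c]\le\gamma$.*

*Proof.* First consider an $n_0\times n_0$ matrix $A$ of rank at most $r$ with no zero entries. Fitting is unaffected by rescaling rows and columns, so normalize $A$ by Fact 2.

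Its singular values sum to at least $\operatorname{tr}A=n_0$, and at most $r$ of them are nonzero. Hence
$$\sum_{i,i',j,j'}A_{ij}A_{ij'}A_{i'j}A_{i'j'}=\operatorname{tr}\big((AA^\top)^2\big)\ge n_0^4/r^3 .$$
Terms with $i=i'$ or $j=j'$ contribute at most $2n_0^3=n_0^4/(2r^3)$. So some other term is at least $1/\Lambda$. For that term, both $|A_{ij}A_{i'j'}|$ and $|A_{ij'}A_{i'j}|$ lie in $[1/\Lambda,1]$. Thus $(i',j')$ fits $(i,j)$.

Now let $Z=\{\beta<c\}$, and sample $n_0$ rows and $n_0$ columns independently. By two applications of Jensen's inequality, all sampled pairs lie in $Z$ with probability at least $\Pr[Z]^{n_0^2}$. In that event, some sampled pair in $Z$ is fitted by a pair with a different row index and a different column index. A union bound gives
$$\Pr[Z]^{n_0^2}\le n_0^4\,\mathbb E[\mathbf 1_Z\beta]\le\gamma^{n_0^2}.\qquad∎$$

### B.4 Constructing the Profiles

Set $\gamma=1/(8m|T|)$, take $c$ from Lemma 4, and put
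$$L=\lceil(2/c)\ln(1/\gamma)\rceil,\qquad\varepsilon'=\frac{\varepsilon}{\Lambda(\Lambda+2)} .$$
These numbers are tame.

Draw a frame. Given the frame, draw the following independently:

- a row family $(x_a)$ from Lemma 3;
- a column family $(y_b)$ from Lemma 3;
- for each $t\in T$, a list of $L$ pairs from the reference row and column sheets $t$.

For a reference pair $e$, write $\widehat M_{\kappa,e}$ for the resulting estimate of $M_\kappa$. The *base pair* of level $t$ is $(x_{(0,0)},y_{(0,t)})$. Let $\mathcal Z=\varepsilon'\mathbb Z\cap(0,2\Lambda]$.

We claim that the following three properties hold together with positive probability, for all $\kappa$.

**(i)** For every $t\in T$, some reference pair fits the base pair of level $t$.

**(ii)** Suppose two pairs $(x_a,y_b)$ have the same level in $T$ and share a row or a column. Then $M_\kappa$ has the same sign on both. For every $e$, their values of $|M_\kappa|/\widehat M_{\kappa,e}$ compare alike with every $z\in\mathcal Z$.

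**(iii)** Suppose two pairs $(x_a,y_b)$ share a row or a column. For all $e,e'$, their values of $\widehat M_{\kappa,e}/\widehat M_{\kappa,e'}$ compare alike with every $z\in\mathcal Z$.

*Property (i).* Apply Lemma 4, for each frame, to the two sheets of the base pair. Then replace the sheet of $y^*$ by the reference column sheet $t$, and the sheet of $x^*$ by the reference row sheet $t$. All levels involved equal $t$. By Lemma 2(a), these two replacements change $\beta$ by at most $2\vartheta$ in expectation.

So the fitting probability for the actual references is at least $c/2$, except with probability $\gamma+4\vartheta/c$. If $\vartheta\le c\gamma/4$, property (i) fails with probability at most
$$m|T|\big(\gamma+4\vartheta/c+e^{-cL/2}\big)\le3/8.$$

*Properties (ii) and (iii).* Suppose the two pairs share the column $y_b$. As a function of the row $x$, the quantity in (ii) is $|M_\kappa(x,y_b)/M_\kappa(x,y^*_e)|$ times a positive factor. The quantity in (iii), for $e\neq e'$, is $|M_\kappa(x,y^*_e)/M_\kappa(x,y^*_{e'})|$ times a positive factor.

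Both factors are independent of the row family given $O$, so they can be absorbed into the threshold $\theta$. Lemma 3 shows that each comparison fails with probability at most $\eta$. The case of a shared row is symmetric.

The number of comparisons is tame and does not depend on $\eta$ or $\delta$. Choose a tame $\eta$ that makes their total failure probability at most $1/2$, and then choose a tame $\delta$ small enough for all the requirements above. This proves the claim. Fix an outcome that satisfies (i)–(iii).

*Connectivity.* Every pair of labels in $T\times T$ with level $t\in T$ is joined to the base pair by the path
$$(s,\zeta\,|\,s',\zeta')\to(s,\zeta\,|\,0,t-\zeta)\to(0,\zeta\,|\,0,t-\zeta)\to(0,\zeta\,|\,\mathbf 1,t-\zeta)$$
$$\to(\zeta,0\,|\,\mathbf 1,t-\zeta)\to(\zeta,0\,|\,0,t)\to(0,0\,|\,0,t).$$
Each step changes one side and keeps the level equal to $t$. All entries stay in $[-2H,2H]$.

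*Definition of the profile.* Fix $\kappa$ and drop it from the notation. Let $e(t)$ be a reference pair given by (i). Let $f(t)$ be the value of $M/\widehat M_{e(t)}$ on the base pair of level $t$, so that $1/\Lambda\le|f(t)|\le\Lambda$. Define
$$\omega(t)=\widehat M_{e(t)}(x_{(0,0)},y_{(0,0)})>0,\qquad F(t)=f(t)\,\omega(t).$$
By (ii) and connectivity, every pair of level $t$ with labels in $T\times T$ satisfies
$$\operatorname{sgn}M=\operatorname{sgn}F(t),\qquad\big|M/\widehat M_{e(t)}-f(t)\big|\le\varepsilon'.\tag{3}$$
Errors do not accumulate along the path, because the comparisons with $\mathcal Z$ agree exactly at each step.

*Low rank.* Take labels $a_i,b_j$ as in Definition 2, and let $t^*$ maximize $\omega$ among their levels. For each such level $t$ we have $\omega(t)/\omega(t^*)\le1$. By (iii), the ratio $\widehat M_{e(t)}/\widehat M_{e(t^*)}$ is within $\varepsilon'$ of $\omega(t)/\omega(t^*)$ on every pair. Multiplying this by (3) gives
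$$\left|\omega(t^*)\frac{M(x_{a_i},y_{b_j})}{\widehat M_{e(t^*)}(x_{a_i},y_{b_j})}-F(t_{ij})\right|\le(\Lambda+2)\,\varepsilon'\,\omega(t^*)\le\varepsilon\,|F(t^*)|.$$
The first matrix is a submatrix of $M$ with rescaled rows and columns, so it has rank at most $r$. Hence $F$ is $(r,\varepsilon)$-low-rank.

Finally, take $y=y_{(0,0)}$ and $x^t=x_{(0,t)}$, rounded to the grid. This pair has level $t$, so its inner products have the required signs. The scores have the required signs by (3). ∎

## Appendix C. Proof of Lemma 1

Let $A=\max_{\Gamma\cap T_0}|F|$. Let $h$ be $\pm q$ times a coordinate vector. We apply Definition 2 to two patterns of levels. All labels used below lie in $T\times T$, because $4r^2qQ\le H$.

**Step 1: Growth near the boundary.** Suppose $t-i^2h\in T$ for $0\le i\le r$. The rows $(2ih,\,t-i^2h)$ and columns $(j\mathbf 1,\,-j^2h)$, for $0\le i,j\le r$, have levels $t-(i-j)^2h$. We claim that
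$$|F(t)|\le2r\max_{1\le i\le r}|F(t-i^2h)|.\tag{4}$$
Otherwise the matrix of values, divided by $F(t)$, has unit diagonal and off-diagonal entries smaller than $1/(2r)$ in magnitude. After any entrywise perturbation of size $\varepsilon\le1/(2r+2)$, it is still strictly diagonally dominant. It then has rank $r+1$, contradicting Definition 2.

Apply (4) repeatedly, with $h$ pointing out of $T_0$. It follows that
$$|F|\le(2r)^{2r^2}A\tag{5}$$
at every point of $\Gamma$ that lies within $2r^2$ steps of $\Gamma\cap T_0$ along one coordinate direction.

**Step 2: A recurrence.** Suppose $t$ and $t+rQh$ lie in $\Gamma\cap T_0$, and write $f(n)=F(t+nh)$. Take the rows $(sh,\,t+\zeta h)$ for integers $|s|\le r$ and $-r^2\le\zeta\le rQ+r^2$. Take the columns $(j\mathbf 1,0)$ for $0\le j\le r$. The corresponding matrix entries are $f(\zeta+js)$, and (5) bounds all of them.

The nearby matrix of rank at most $r$ has linearly dependent columns. So there are coefficients $c_0,\dots,c_r$ with $\max_j|c_j|=c_{j_0}=1$ such that, on all these rows,
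$$\Big|\sum_jc_jf(\zeta+js)\Big|\le\varepsilon_1A,\qquad\varepsilon_1=(r+1)(2r)^{2r^2}\varepsilon .$$

For each $j\ne j_0$, take a finite difference in $(s,\zeta)$ along $\pm(1,-j)$. This removes the $j$-th term. Choose the sign so that the argument of the $j_0$-th term increases by $|j-j_0|$. Writing $Z$ for the unit shift and starting from $(s,\zeta)=(0,n)$, we obtain
$$\Big|\prod_{j\ne j_0}\big(Z^{|j-j_0|}-1\big)f(n)\Big|\le2^r\varepsilon_1A\qquad(0\le n\le rQ).$$

Each $|j-j_0|$ divides $Q$. So $(Z^Q-1)^r$ equals this operator times a polynomial in $Z$ of degree at most $rQ$, whose coefficients are nonnegative and sum to at most $Q^r$. Therefore
$$\big|(Z^Q-1)^rf(0)\big|\le\varepsilon_2A,\qquad\varepsilon_2=(2Q)^r\varepsilon_1.\tag{6}$$

**Step 3: Interpolation.** Let $\Gamma'$ be the coset of $qQ\mathbb Z^k$ containing a maximizer of $|F|$ on $\Gamma\cap T_0$. Then $\max_{\Gamma'\cap T_0}|F|=A$. The set $\Gamma'\cap T_0$ is a product of arithmetic progressions, each with between $r$ and $H+1$ points. By (6), all $r$-th differences of $F$ along its axes are at most $\varepsilon_2A$ in magnitude.

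Let $I_l$ denote polynomial interpolation in variable $l$ at the first $r$ points of the progression. Newton's formula gives $\|I_l\|_{\infty\to\infty}\le(2H)^r$. Summing the $r$-th differences $r$ times gives $\|F-I_lF\|_\infty\le H^r\varepsilon_2A$.

Put $P=I_1\cdots I_kF$, which has degree less than $r$ in each variable. Since $F-P=\sum_lI_1\cdots I_{l-1}(F-I_lF)$,
$$\|F-P\|_\infty\le k(2H)^{kr}(2Q)^r(r+1)(2r)^{2r^2}\,\varepsilon A\le H^{7kr^2}\varepsilon A .$$
The last step uses $k\le H^k$, $2H\le H^2$, and the fact that $2Q$, $r+1$ and $2r$ are all at most $H$. ∎
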